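# OPTIMAL TRAINING SAMPLES AND THE LIMITS OF AUTOMATIC BAYESIAN MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

Training samples turn improper objective priors into priors that can be used for model selection. When observations differ in information content, the answer depends strongly on which training samples are used. Berger and Pericchi (2004) left open whether an optimal choice exists that would make the method automatic. We define one for general nested models, show that it determines a unique prior, and prove that this prior has a proper limit along every design of bounded information per training sample. In the linear model it is the Zellner–Siow prior with $\mathbf X'\mathbf X/n$ replaced by the $D$-optimal information matrix.

We then determine the limits of all procedures that ignore the order of the observations and the units of the covariates. Suppose that $q$ coefficients are tested and their covariates may grow like $\omega(n)\to\infty$. No such procedure has an intrinsic prior for all these designs. Among those that behave properly on bounded designs, the least possible worst-case departure from a fixed-prior log Bayes factor in the linear model is $q\log\omega(n)+O(1)$. Consistency is attainable on all designs with vanishing leverage, but not on all designs with leverage eventually below a given $\varepsilon>0$. The optimal training sample attains both limits.

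*AMS 2000 subject classifications.* Primary 62F03, 62F15; secondary 62J05, 62K05, 62B10.

*Key words and phrases.* Training samples, intrinsic priors, effective sample size, $D$-optimality, leverage, censored data.

**1. Introduction.** Every default Bayes factor needs a unit of information with which to scale its prior. The intrinsic Bayes factor (IBF) of Berger and Pericchi (1996) and the expected posterior prior of Pérez and Berger (2002) take this unit from a minimal training sample. BIC and the $g$-priors take it from an average observation. For identically distributed observations these choices are all reasonable.

Berger and Pericchi (2004), referred to below as BP, showed that they can fail badly when some observations are much more informative than others. They proposed sequential and information-weighted training samples as remedies. Even the weighted version produced no stable prior in their two hardest examples, one with decreasing and one with increasing covariates. They reported that they could not define an optimal training sample, and concluded that judgement would be needed in each problem.

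This paper determines how much of that judgement can be eliminated. Section 2 constructs an optimal randomized training sample and shows that bounded information is enough for it to have an intrinsic prior. The design need not have limiting frequencies, nor any lower bound on its information per observation. Section 3 applies this to discrete and censored regression, and Section 4 to the linear model. Section 5 gives matching impossibility theorems, which cover every order-free and unit-free procedure, whether or not it uses training samples. In particular, the difficulty with decreasing covariates can be removed completely, while the difficulty with increasing covariates cannot be removed for all designs by any such procedure.

The main construction uses imaginary training samples and pools them geometrically. For the arithmetic IBF computed from the actual data we prove a weaker result, namely Bayesian behavior up to a bounded factor in the linear model. The dimension is fixed throughout.

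1.1. *Notation.* The observations $y_1,y_2,\ldots$ are independent, and $y_i$ has density $f(y\mid z_i,\theta)$. The *row* $z_i$ collects covariates, exposures or censoring times, and a *design* is an infinite sequence of rows. We write $\theta=(\nu,\psi)$, with $\psi\in\mathbb R^q$, and compare
$$M_0:\psi=0\quad\text{versus}\quad M_1:\psi\text{ unrestricted}.$$
The noninformative priors $\pi_0^{\rm N}(\nu)$ and $\pi^{\rm N}(\theta)$ do not depend on the design. Based on the first $n$ observations, they give the formal Bayes factor $B_n^{\rm N}$ of $M_1$ to $M_0$, and the formal posterior $\Pi_n$ under $M_1$.

A *procedure* is any positive statistic $B_n$ that is used as a Bayes factor. Its *correction factor* is
$$C_n=B_n/B_n^{\rm N}.$$
For the arithmetic IBF, $C_n$ is an average over training samples $\mathbf y(l)$ of the reciprocal formal Bayes factors $B_{01}^{\rm N}(\mathbf y(l))$. For the Bayes factor $B_n^\pi$ that uses $\pi$ under $M_1$ and $\pi_0^{\rm N}$ under $M_0$,
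$$C_n=\int(\pi/\pi^{\rm N})\,d\Pi_n.\tag{1}$$

1.2. *Intrinsic priors and automatic procedures.* A fixed prior $\pi$ is an *intrinsic prior* for $B_n$ if $B_n/B_n^\pi\to1$ in probability. The existence of a sensible intrinsic prior is the criterion by which BP judge a procedure. In regular problems (1) converges to $\pi(\theta)/\pi^{\rm N}(\theta)$, so a minimal requirement is the following.

DEFINITION 1. A procedure is *stable* on a design, at a given parameter value, if $\log C_n=O_P(1)$.

In a *regression model* the rows are $z=(u,v)$, the density depends on $v\in\mathbb R^q$ and $\psi$ only through $v'\psi$, and $\pi^{\rm N}(\nu,\psi)=\pi_0^{\rm N}(\nu)$.

DEFINITION 2. A procedure for a regression model is *automatic* if it is unchanged when the pairs $(z_i,y_i)$ are permuted, and when all the $v_i$ are multiplied by the same $\lambda>0$.

BIC, mixtures of $g$-priors, fractional Bayes factors, and IBFs with equal or information-based weights are all automatic.

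EXAMPLE 1 (Findley's design). Let $y_i\sim\mathcal N(d_i\psi,1)$, with $d_i=i^{-1/2}$ [Findley (1991)]. Under $M_0$, the arithmetic IBF has $C_n$ of order $n^{-1/2}$. With weights proportional to $d_i^2$, the order is $1/\log n$ (BP, Example 15). For a Cauchy prior with squared scale $n/\sum d_i^2$, it is $(\log n/n)^{1/2}$. None of the three is stable, although the covariates are bounded and the information diverges.

We call the $\Pi_n$ *tight* if, for each $\varepsilon>0$, there is a compact set $K$ such that, for all large $n$, with probability at least $1-\varepsilon$, $\Pi_n$ is proper and $\Pi_n(K)\ge1-\varepsilon$. Posterior consistency implies tightness.

LEMMA 1. *Suppose that the ratios $r_n=\pi_n/\pi^{\rm N}$ are uniformly bounded and converge locally uniformly to a positive continuous function $r=\pi/\pi^{\rm N}$. If the $\Pi_n$ are tight, then $B_n^{\pi_n}/B_n^\pi\to1$ in probability.*

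PROOF. By (1), the two correction factors differ by at most $\sup_K|r_n-r|$ plus a constant times $\Pi_n(K^c)$. This difference therefore tends to zero in probability. The second correction factor is at least $\Pi_n(K)\min_Kr$, and so is bounded away from zero in probability. □

1.3. *Earlier work.* Choosing an imaginary training sample to give the greatest support to $M_0$ is due to Spiegelhalter and Smith (1982). Betancourt, Clare and Pericchi (2026) develop it into bounds on IBFs. Our criterion is a convex version of that idea, optimized over randomized designs. Rodriguez and Pericchi (2001) used only the most informative training samples in dynamic linear models. Fractional likelihoods come from O'Hagan (1995), and priors built from a unit divergence from Bayarri and García-Donato (2008), who note that the required effective sample size has no agreed definition.

The closest proposal for that quantity is by Berger, Bayarri and Pericchi (2014); see also Bayarri et al. (2019). It is defined for linear models and scales each covariate by its largest absolute value. With a single covariate it agrees with ours. Bayarri et al. (2012) made convergence to an intrinsic prior a formal criterion, and verified it for the robust prior when the normalized information matrix has a positive definite limit. Porwal and Rodriguez (2024) use the same type of condition. It excludes Example 1.

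Our proofs borrow the Pythagorean inequality for entropy [Csiszár (1975), Topsøe (1979)], the equivalence theorem of Kiefer and Wolfowitz (1960), and the locking-sequence argument of Blum and Blum (1975).

**2. Optimal training samples.**

2.1. *Definition and uniqueness.* Fix a null point $\theta_0=(\nu,0)$. Let $\mathcal L_n$ be the finite list of training experiments that can be formed from the first $n$ rows, such as the minimal or sequential minimal training samples of BP. Rows may be repeated, since the outcomes $Y(l)$ are imaginary. The lists increase with $n$, and we consider only $n\ge n_0$, where $\mathcal L_{n_0}$ is nonempty. Put
$$D_l(\theta)=E_{\theta_0}\log\frac{f(Y(l)\mid\theta_0)}{f(Y(l)\mid\theta)}.$$

ASSUMPTION 1. Each $D_l$ is finite, and $0<\int e^{-D_l}\pi^{\rm N}d\theta<\infty$.

A *randomized training sample* is a probability vector $p$ on $\mathcal L_n$. Averaging the log likelihood over $l$ and over $Y(l)$ gives
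$$D_p=\sum_lp_lD_l,\qquad Z(p)=\int e^{-D_p}\pi^{\rm N}d\theta,\qquad \pi_p=\frac{e^{-D_p}\pi^{\rm N}}{Z(p)}.$$
Thus $\pi_p$ is the posterior from the pooled training sample, and $Z(p)$ is its formal Bayes factor of $M_1$ to $\theta_0$.

DEFINITION 3. A randomized training sample is *optimal* if it minimizes $Z(p)$.

Minimality of the listed experiments limits their size. Definition 3 then prevents the weak ones among them from diluting the prior. The definition is unaffected by reparameterization, by the arbitrary constant in $\pi^{\rm N}$, and by the order of the rows.

THEOREM 1. *Under Assumption 1 an optimal $p^*$ exists, and for every $p$,*
$$\mathrm{KL}(\pi_{p^*}\,\|\,\pi_p)\le\log\frac{Z(p)}{Z(p^*)}.\tag{2}$$
*Hence all optimal training samples give the same prior. Moreover, $p$ is optimal if and only if*
$$\int(D_l-D_p)\,\pi_p\,d\theta\le0\quad\text{for every }l\in\mathcal L_n.\tag{3}$$

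Condition (3) says that, when judged by the prior that $p$ produces, no available training sample is more informative than $p$ itself.

PROOF. Since $e^{-D_p}\le\sum_le^{-D_l}$, the function $Z$ is finite and continuous on the simplex, and attains its minimum. Let $h=D_p-D_{p^*}$, and let $E_*$ denote expectation under $\pi_{p^*}$. For $0<t\le1$,
$$E_*e^{-th}=\frac{Z((1-t)p^*+tp)}{Z(p^*)}\ge1.$$
As $t\downarrow0$, the functions $(1-e^{-th})/t$ increase to $h$. They are bounded below by the integrable function $1-e^{-h}$. Monotone convergence shows that $h$ is integrable and $E_*h\le0$. This gives (3) for $p^*$. It also gives (2), because
$$\mathrm{KL}(\pi_{p^*}\|\pi_p)=E_*h+\log\{Z(p)/Z(p^*)\}.$$
Conversely, if $p$ satisfies (3), Jensen's inequality gives $Z(p')/Z(p)=\int e^{-(D_{p'}-D_p)}\pi_p\,d\theta\ge1$ for every $p'$. □

2.2. *Existence of the intrinsic prior.* Let $\pi_n$ be the optimal prior for $\mathcal L_n$, and let $Z_n$ be the minimum value of $Z$. Since the lists increase, $Z_n$ decreases to a limit $Z_\infty$. If $Z_\infty=0$, then $\pi_n(\theta_0)/\pi^{\rm N}(\theta_0)=1/Z_n$ diverges. This is the only obstruction to a proper limit.

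For a simple null, write $B_n=B_n^{\pi_n}$, and write $B_n^\infty$ for the Bayes factor of the limiting prior.

THEOREM 2. *Let Assumption 1 hold along an arbitrary design.*

(a) *Suppose that $Z_\infty>0$, which is true whenever $\sup_lD_l$ is finite on a set of positive $\pi^{\rm N}$-measure. Then there is a proper prior $\pi_\infty$ such that, for every $n$ and every $p$ on $\mathcal L_n$,*
$$\mathrm{KL}(\pi_\infty\|\pi_p)\le\log\{Z(p)/Z_\infty\}.\tag{4}$$
*In particular,*
$$\|\pi_n-\pi_\infty\|_1\le\delta_n:=\{2\log(Z_n/Z_\infty)\}^{1/2}\to0.$$
*The limit depends only on the set of divergences $D_l$ that occur, and not on their order or frequency.*

(b) *If $Z_\infty>0$, the null is simple, and the data come from the marginal distribution under $\pi_\infty$, then $E|B_n/B_n^\infty-1|\le\delta_n$.*

(c) *Let the null be simple, the parameter space a connected open subset of Euclidean space, and $\pi^{\rm N}$ positive and continuous. If the $D_l$ are equicontinuous, then $Z_\infty>0$, and $B_n/B_n^\infty\to1$ in probability under any distribution of the data for which the $\Pi_n$ are tight.*

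PROOF. (a) The sufficient condition follows from $Z(p)\ge\int\exp(-\sup_lD_l)\pi^{\rm N}d\theta$. For $m\ge n$, any $p$ on $\mathcal L_n$ is still available at stage $m$. So (2) gives
$$\mathrm{KL}(\pi_m\|\pi_p)\le\log\{Z(p)/Z_m\}.$$
Take $p$ optimal at stage $n$. Pinsker's inequality shows that $(\pi_n)$ is Cauchy in $L^1$, and its limit $\pi_\infty$ is a probability density. Lower semicontinuity of KL as $m\to\infty$ gives (4). Two designs with the same set of divergences have the same $Z_\infty$. Applying (4) for one design to the optimal training samples of the other shows that their limits agree.

(b) The expectation is at most the $L^1$ distance between the two marginal densities of the data, which is at most $\|\pi_n-\pi_\infty\|_1$.

(c) By equicontinuity, the set on which $\sup_lD_l<\infty$ is both open and closed. It contains $\theta_0$, so it is the whole space, and $Z_\infty>0$. The mixtures $D_p$ are also equicontinuous and pointwise bounded. By the Arzelà–Ascoli theorem, every subsequence of $r_n=\pi_n/\pi^{\rm N}$ has a further subsequence converging locally uniformly to a positive continuous function. By (a), this function is the continuous version of $\pi_\infty/\pi^{\rm N}$, so the whole sequence converges. Finally, $r_n\le1/Z_\infty$ because $D_p\ge0$. Apply Lemma 1. □

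Equicontinuity holds, for example, when the training experiments range over a compact set and the divergence is jointly continuous in the experiment and the parameter.

2.3. *Nuisance parameters.* For a composite null, carry out the construction at each null point $(\nu,0)$, and let $\pi_n(\psi\mid\nu)$ be the $\psi$-marginal of the resulting prior. The *optimal Bayes factor* $B_n$ uses $\pi_0^{\rm N}(\nu)$ under $M_0$ and $\pi_0^{\rm N}(\nu)\pi_n(\psi\mid\nu)$ under $M_1$. Theorem 2(a) applies at each $\nu$. In regression models this Bayes factor is automatic, since a change of units only multiplies the flat prior by a constant.

**3. Discrete and censored data.** Let $x=(u,v)\in\mathbb R^k$ be the covariate vector, let $\theta\in\mathbb R^k$, and take $\pi^{\rm N}=1$. A training experiment is based on $k$ linearly independent rows. In the following examples,
$$D_l(\theta)=\sum_{i\in l}d\big(x_i'\theta_0,\;x_i'(\theta-\theta_0)\big).\tag{5}$$

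EXAMPLE 2 (Logistic regression). With one imaginary response at each row, $d(a,t)=b(a+t)-b(a)-b'(a)t$, where $b(a)=\log(1+e^a)$.

EXAMPLE 3 (Censored lifetimes and Poisson counts). Let lifetimes be exponential with hazard $e^{x'\theta}$ and be independently censored. At each row, sample until the first uncensored lifetime, as in BP, Example 10. Provided that sampling stops, lack of memory makes the total time on test exponential with the same hazard. Hence $d(a,t)=e^t-1-t$. For Poisson regression with log link and arbitrary exposures, the first arrival time at each row (BP, Example 8) gives the same $d$.

In each case $D_l$ is convex and tends to infinity in every direction, so Assumption 1 holds.

THEOREM 3. *In Examples 2 and 3, consider any bounded design of rank $k$ and any hypothesis $\psi=0$. The densities $\pi_n(\psi\mid\nu)$ are uniformly bounded. They converge, locally uniformly in $(\nu,\psi)$, to a positive, continuous and proper $\pi_\infty(\psi\mid\nu)$. Consequently, this limit is an intrinsic prior for the optimal Bayes factor whenever the $\Pi_n$ are tight.*

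The proof is in the Appendix.

**4. The linear model.** Let
$$y_i=u_i'\beta+v_i'\psi+\sigma\epsilon_i,\qquad\epsilon_i\text{ i.i.d. }\mathcal N(0,1),$$
with $\nu=(\beta,\sigma)$ and $\pi^{\rm N}=\pi_0^{\rm N}=1/\sigma$. Write $x_i=(u_i,v_i)\in\mathbb R^k$, $k=k_0+q$, and $\gamma=(\beta,\psi)$. Let $\mathbf X_n$ be the design matrix, assumed to have rank $k$ for $n\ge n_0$. Let $\mathbf J_n^{-1}$ be the $\psi$-block of $(\mathbf X_n'\mathbf X_n)^{-1}$, and let
$$h_n=\max_{i\le n}x_i'(\mathbf X_n'\mathbf X_n)^{-1}x_i$$
be the largest leverage. The residual sums of squares under $M_0$ and $M_1$ are $R_0$ and $R_1$.

4.1. *The optimal training sample is a $D$-optimal design.* A minimal training experiment has $k+1$ rows and rank $k$. Given $p$, let $(k+1)\xi_i$ be the expected number of uses of row $i$, and put $\mathbf W(\xi)=\sum\xi_ix_ix_i'$. At the null point $(\gamma_0,\sigma_0)$,
$$D_p=(k+1)\left[\log\frac\sigma{\sigma_0}+\frac{\sigma_0^2+(\gamma-\gamma_0)'\mathbf W(\xi)(\gamma-\gamma_0)}{2\sigma^2}-\frac12\right].$$
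Integrating out $\sigma$ shows that, under $\pi_p$, $\gamma$ is multivariate Cauchy with center $\gamma_0$ and scale matrix $\sigma_0^2\mathbf W(\xi)^{-1}$. It also shows that $Z(p)$ is a constant times $|\mathbf W(\xi)|^{-1/2}$.

The theorem of Kiefer and Wolfowitz (1960) states that a probability vector $\xi$ maximizes $|\mathbf W(\xi)|$ if and only if
$$x_i'\mathbf W(\xi)^{-1}x_i\le k\quad\text{for all }i\le n.\tag{6}$$
Equality then holds wherever $\xi_i>0$. The maximizing matrix, which we call $\mathbf W_n$, is unique.

This maximum is attained by a randomized training sample. For a $D$-optimal $\xi$, draw a set $S$ of $k$ rows with probability
$$P_\xi(S)=\frac{\det(\mathbf X_S)^2\prod_{i\in S}\xi_i}{|\mathbf W(\xi)|}.\tag{7}$$
These probabilities sum to one by the Binet–Cauchy formula; (7) is the proportional volume sampling of Nikolov, Singh and Tantipongpipat (2019). Differentiating that formula with respect to $\xi_i$ gives
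$$P_\xi(i\in S)=\xi_i\,x_i'\mathbf W(\xi)^{-1}x_i=k\xi_i.$$
Adding one further row drawn from $\xi$ gives the expected counts $(k+1)\xi_i$. Therefore the optimal prior is
$$\pi_n(\psi\mid\beta,\sigma)=\mathrm{Cauchy}_q(0,\sigma^2\mathbf V_n),\qquad\mathbf V_n=\text{the }\psi\text{-block of }\mathbf W_n^{-1}.\tag{8}$$

If the observed design is itself $D$-optimal, then $\mathbf V_n=n\mathbf J_n^{-1}$, and (8) is the prior of Zellner and Siow (1980). In general, $|\mathbf V_n\mathbf J_n|^{1/q}$ replaces $n$ as the effective sample size.

The information weights of BP correspond to (7) with $\xi_i=1/n$. The map $\xi_i\mapsto P_\xi(i\in S)/k$ is the multiplicative algorithm for $D$-optimal designs [Silvey, Titterington and Torsney (1978)]. Their proposal thus takes the first step of an iteration of which the optimal training sample is a fixed point.

EXAMPLE 4 (Example 1 continued). With one covariate, $\mathbf V_n=1/\max_{i\le n}d_i^2$. In Findley's design the optimal prior does not change with $n$, and the effective sample size is $\sum_{i\le n}1/i$.

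EXAMPLE 5 (Testing a slope). For rows $(1,t_i)$, the optimal design puts mass $1/2$ at each extreme. The effective sample size is $4\sum(t_i-\bar t)^2/(\max t_i-\min t_i)^2$. In BP, Example 16, one $t_i$ equals 1 and the others are essentially 0, and this quantity is about 4 rather than $n$.

4.2. *Behavior along arbitrary designs.* Let $B_n^0$ be the Bayes factor for the fixed prior $\mathrm{Cauchy}_q(0,\sigma^2\mathbf I)$. Suprema over $\mathbf y$ are over all data with $R_1>0$.

THEOREM 4. *The optimal Bayes factor $B_n$ has the following properties.*

(a) *On every bounded design, $\mathbf W_n$ converges to a positive definite $\mathbf W_\infty$. If $B_n^\infty$ uses the corresponding prior* (8), *then*
$$\sup_{\mathbf y}|B_n/B_n^\infty-1|\to0.$$

(b) *If $|v_i|\le\omega(i)$, where $\omega\ge1$ is nondecreasing, then*
$$\sup_{\mathbf y}|\log B_n-\log B_n^0|\le q\log\omega(n)+O(1).$$

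(c) *If $h_n\to0$, then $B_n\to0$ in probability under $M_0$. Under $M_1$, $B_n\to\infty$ in probability for every $\psi\neq0$ when $q=1$, and for Lebesgue-almost every $\psi$ in general.*

PROOF. (a) For $m\ge n$, averaging (6) gives $\operatorname{tr}(\mathbf W_m^{-1}\mathbf W_n)\le k$. The eigenvalues $a_j$ of $\mathbf W_m^{-1}\mathbf W_n$ therefore satisfy
$$\sum_j(a_j-1-\log a_j)\le\log(|\mathbf W_m|/|\mathbf W_n|).$$
The determinants are positive, nondecreasing and bounded, so all $a_j\to1$ as $m,n\to\infty$. Since the matrices are bounded, they converge to a positive definite limit. The ratio of the Cauchy densities with scale matrices $\sigma^2\mathbf V_n$ and $\sigma^2\mathbf V_\infty$ then tends to one uniformly in $(\psi,\sigma)$. For any data, $B_n/B_n^\infty$ is an average of this ratio.

(b) By (6), $x_ix_i'\preceq k\mathbf W_n$ for $i\le n$. Hence $\mathbf W_{n_0}\preceq k\mathbf W_n$, and
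$$\mathbf V_n\preceq k\mathbf V_{n_0}.\tag{9}$$
Also, $\mathbf V_n^{-1}$ is a Schur complement of $\mathbf W_n$, so $\mathbf V_n^{-1}\preceq\sum\xi_iv_iv_i'\preceq\omega(n)^2\mathbf I$. Thus the eigenvalues of $\mathbf V_n^{-1}$ are at least a fixed $a\in(0,1]$, and the largest one, $b$, is at most $\omega(n)^2$. With $t=\psi/\sigma$, the ratio of the two prior densities is
$$|\mathbf V_n|^{-1/2}\left(\frac{1+|t|^2}{1+t'\mathbf V_n^{-1}t}\right)^{(q+1)/2}.$$
This is at most $b^{q/2}a^{-(q+1)/2}$ and at least
$$b^{1/2}a^{(q-1)/2}(a/b)^{(q+1)/2}=a^qb^{-q/2}.$$
Again $B_n/B_n^0$ is an average of the ratio, and (b) follows.

(c) Write (8) as a mixture of $\mathcal N(0,g\sigma^2\mathbf V_n)$ with $1/g\sim\chi_1^2$. Normal integration gives $B_n=E_gB_n(g)$, where
$$B_n(g)=|\mathbf I+g\mathbf V_n\mathbf J_n|^{-1/2}\left[\frac{R_0}{R_1+\hat\psi'(\mathbf J_n^{-1}+g\mathbf V_n)^{-1}\hat\psi}\right]^{(n-k_0)/2}.\tag{10}$$
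Here $\hat\psi$ is the least squares estimate, and $R_0=R_1+\hat\psi'\mathbf J_n\hat\psi$. Since $x_ix_i'\preceq h_n\mathbf X_n'\mathbf X_n$, we have
$$\mathbf V_n\succeq\mathbf J_n^{-1}/h_n\succeq\mathbf J_n^{-1}.\tag{11}$$
Under $M_0$, $(R_0/R_1)^{(n-k_0)/2}=O_P(1)$. Hence $B_n\le O_P(1)\,E_g(1+g/h_n)^{-q/2}\to0$.

Now let $\psi\ne0$, and put $T_n=\operatorname{tr}\mathbf J_n$ and $\Lambda_n=\psi'\mathbf J_n\psi$. By (9) and (11), $\lambda_{\min}(\mathbf J_n)\to\infty$. Restrict the mixture to $g\in[T_n,2T_n]$, an event of probability at least a constant times $1/T_n$. On this event (11) gives $(\mathbf J_n^{-1}+g\mathbf V_n)^{-1}\preceq\mathbf I$. By (9), the determinant in (10) is $O(T_n^{2q})$. Furthermore, $\hat\psi\to\psi$, $\hat\psi'\mathbf J_n\hat\psi/\Lambda_n\to1$ and $R_1/n\to\sigma^2$ in probability. So, with probability tending to one,
$$\log B_n\ge\frac n4\log\Big(1+\frac{\Lambda_n}{2n\sigma^2}\Big)-(q+1)\log T_n-O(1).$$
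The function $s\log(1+c/s)$ increases in $s$, so for large $n$ we may replace $n$ in this bound by the constant $8q+16$. If $\Lambda_n\ge T_n^{1/2}$ eventually, the right-hand side is then at least $\log T_n-O(1)$, which diverges.

This last condition holds for every $\psi\ne0$ when $q=1$. For general $q$, let $n_j$ be the first $n$ with $T_n\ge2^j$, and let $e_j$ be a leading unit eigenvector of $\mathbf J_{n_j}$. The matrices $\mathbf J_n$ increase with $n$. Hence $2^j\le T_n<2^{j+1}$ implies $\Lambda_n\ge2^j(e_j'\psi)^2/q$. By the Borel–Cantelli lemma, applied on bounded sets, almost every $\psi$ satisfies $|e_j'\psi|\ge2^{-j/8}$ for all large $j$. For these $\psi$, $\Lambda_n\ge T_n^{1/2}$ eventually. □

Suppose that $\lambda_{\min}(\mathbf X_n'\mathbf X_n)\to\infty$. Then the correction factor of $B_n^0$ converges in probability to a positive constant, by (1) and the normal–inverse-gamma form of $\Pi_n$. Part (b) therefore gives
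$$|\log C_n|\le q\log\omega(n)+O_P(1)\tag{12}$$
for the optimal Bayes factor.

Part (a) holds uniformly over the data. It can thus be applied to each of finitely many models against a common base model, whichever model is true.

4.3. *Training samples from the actual data.* The weights (7) also repair the arithmetic IBF. Among the $D$-optimal vectors, take the unique $\xi$ minimizing $\sum\xi_i^2$, so that the choice is automatic. Draw $S$ from (7), and add one of the other $n-k$ observations uniformly at random. Let $p_l$ be the resulting probability of training sample $l$, and use
$$C_n=\sum_lp_lB_{01}^{\rm N}(\mathbf y(l)).\tag{13}$$
With $\xi_i=1/n$ instead, this would be the weighted IBF in equation (21) of BP.

THEOREM 5. *The IBF defined by* (13) *is stable on every bounded design, at every parameter value.*

PROOF. Let $\mathbf U(l)$ consist of the first $k_0$ columns of $\mathbf X(l)$. For a constant $c$ depending only on the dimensions,
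$$B_{01}^{\rm N}(\mathbf y(l))=c\,\frac{|\mathbf X(l)'\mathbf X(l)|^{1/2}}{|\mathbf U(l)'\mathbf U(l)|^{1/2}}\,\frac{R_1(l)^{1/2}}{R_0(l)^{(q+1)/2}}.$$
Here $R_1(l)/\sigma^2$ is $\chi_1^2$, and $R_0(l)/\sigma^2$ is noncentral $\chi^2_{q+1}$ with bounded noncentrality. The ratio of determinants is the determinant of a Schur complement of a bounded matrix, and so is bounded. The last factor is at most $R_0(l)^{-q/2}$, whose mean is bounded. Hence $EC_n=O(1)$.

For the lower bound, use $\log C_n\ge\sum p_l\log B_{01}^{\rm N}(\mathbf y(l))$. The means of $|\log R_0(l)|$ and $|\log R_1(l)|$ are bounded, and $|\mathbf U(l)'\mathbf U(l)|$ is bounded above. It remains to bound $\sum p_l\log|\mathbf X(l)'\mathbf X(l)|$ from below. We have $|\mathbf X(l)'\mathbf X(l)|\ge\det(\mathbf X_S)^2$, and (7) gives
$$E_\xi\det(\mathbf X_S)^{-2}\le\frac{\sum_S\prod_{i\in S}\xi_i}{|\mathbf W_n|}\le\frac1{k!\,|\mathbf W_{n_0}|}.$$
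By Jensen's inequality, the sum is at least $\log(k!\,|\mathbf W_{n_0}|)$. □

This correction factor need not converge to a constant. In Findley's design, for instance, every selected training sample contains the first observation.

**5. What no automatic procedure can do.** We regard a finite design as a multiset of rows, and write $+$ for the union of multisets. The design obtained from $Q$ by multiplying every $v$ by $\lambda$ is denoted by $Q[\lambda]$.

5.1. *Intrinsic priors.* Consider any regression model in the sense of Section 1.2, including those of Sections 3 and 4. Set $C_n=0$ when $B_n^{\rm N}$ is not finite and positive. Fix a null point $\nu$ and a finite design $R$ whose rows have $|v|<1$. One should think of $R$ as large enough that replicating it identifies the parameters. Let $\mathcal Z$ be the set of rows $(u,v)$ for which $u$ occurs in $R$ and $|v|<1$.

THEOREM 6. *Suppose that an automatic procedure is stable at $\nu$ on every design in $\mathcal Z$ that contains infinitely many copies of $R$. Let $\omega\ge1$ be nondecreasing, with $\omega(n)\to\infty$ and $\omega(n+1)/\omega(n)\to1$, and let $0<\alpha<1$. Then there are a constant $c>0$ and a design, with finitely many values of $u_i$ and with $|v_i|\le\omega(i)$, such that*
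$$P_\nu\{C_n\ge c\,\omega(n)^q\}\ge1-\alpha\quad\text{for all large }n.$$

PROOF. Let $\mu(Q)\in[-\infty,\infty]$ be the lower $\alpha$-quantile of the log correction factor under $\nu$ for the finite design $Q$. It does not depend on the ordering of $Q$. Replacing $Q$ by $Q[\lambda]$ changes neither the null distribution of the data nor the procedure, but it multiplies the formal Bayes factor by $\lambda^{-q}$. Therefore
$$\mu(Q[\lambda])=\mu(Q)+q\log\lambda.\tag{14}$$

We claim that there are a finite design $P\supseteq R$ in $\mathcal Z$ and a constant $\kappa$ such that
$$|\mu(Q)|\le\kappa\quad\text{for every finite }Q\supseteq P\text{ with rows in }\mathcal Z.\tag{15}$$
If not, start from $Q_0=R$ and choose successively $Q_{j+1}\supseteq Q_j+R$ in $\mathcal Z$ with $|\mu(Q_{j+1})|>j$. Listing the rows in the order in which they were added gives a design in $\mathcal Z$ with infinitely many copies of $R$. Along it the $\alpha$-quantiles of $\log C_n$ are unbounded, contrary to stability.

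Let $P$ have $m$ rows, and let $a<1$ be the largest $|v|$ among them. Put $\lambda_j=\omega((j-1)m+1)$, and take the design consisting of the consecutive blocks
$$P[\lambda_1],\ P[\lambda_2],\ P[\lambda_3],\ \ldots.$$
It satisfies $|v_i|\le\omega(i)$. For $jm\le n<(j+1)m$, let $Q$ consist of its first $n$ rows. Then $Q\supseteq P[\lambda_j]$. Since $\lambda_{j+1}/\lambda_j\to1$, all rows of $Q$ have $|v|\le a\lambda_{j+1}<\lambda_j$ once $j$ is large. Hence (15) applies to $Q[1/\lambda_j]$, and (14) gives
$$\mu(Q)\ge q\log\lambda_j-\kappa.$$
Finally, $\omega(n)/\lambda_j\to1$. □

Every unbounded nondecreasing $\omega\ge1$ dominates a function satisfying the conditions of the theorem. So no automatic procedure is stable on all designs with $|v_i|\le\omega(i)$, however slowly $\omega$ grows.

In the linear model, take $R$ of rank $k$. The optimal Bayes factor satisfies the hypothesis of Theorem 6, and (12) matches its conclusion, including the constant $q$. The optimal Bayes factor is therefore minimax for all these growth rates at once, among automatic procedures that are stable on bounded designs.

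The counterexample is a well-behaved design. For each fixed $L$, its last $L$ complete blocks have asymptotically equal scales and are at least as large in scale as the earlier ones. Hence $\limsup h_n$ is at most a constant times $1/L$, and so $h_n\to0$.

5.2. *Consistency.* Return to the linear model. Let $\mathcal D_\varepsilon$ be the class of designs with
$$\lambda_{\min}(\mathbf X_n'\mathbf X_n)\to\infty\quad\text{and}\quad\limsup h_n\le\varepsilon.$$
The class $\mathcal D_0$ is given by the condition of Huber (1973) for asymptotic normality of least squares. By Theorem 4(c), an automatic procedure can be consistent throughout $\mathcal D_0$. This threshold cannot be raised.

THEOREM 7. *Fix $\varepsilon>0$ and $(\beta,\sigma)$. Suppose that an automatic procedure satisfies $P_{\beta,0,\sigma}(B_n>1)\to0$ on every design in $\mathcal D_\varepsilon$. Then there is a bounded design in $\mathcal D_0$ on which*
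$$\liminf_{n\to\infty}P_{\beta,\psi,\sigma}(B_n>1)=0\quad\text{for every }\psi.$$

PROOF. Call a finite design *good* if it has rank $k$ and all its leverages are less than $\varepsilon$. Leverages are unchanged by a change of units and do not increase when rows are added. Hence rescalings and unions of good designs are good. A good design $P_1$ is obtained by replicating any design of rank $k$ sufficiently often.

Suppose that a good design $P=P_m$ has been constructed, with Gram matrix $\mathbf G$. By continuity there is a $\rho>1$ such that
$$(u,\rho v)'\mathbf G^{-1}(u,\rho v)<\varepsilon\quad\text{for every row }(u,v)\text{ of }P.$$
The design with consecutive blocks $P,P[\rho],P[\rho^2],\ldots$ belongs to $\mathcal D_\varepsilon$. Indeed, rows in complete blocks have leverage less than $\varepsilon$ because each block is good. Rows in an incomplete block have leverage less than $\varepsilon$ by the last display, applied to the preceding block. Each complete block adds at least $\lambda_{\min}(\mathbf G)\mathbf I$ to the Gram matrix. Consequently, the null probability $\alpha_j$ of $\{B_n>1\}$ at the end of block $P[\rho^j]$ tends to zero.

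Now multiply all the $v$ by $\rho^{-j}$ and reverse the order of the blocks. Since the procedure is automatic, $\alpha_j$ is also the null probability of $\{B_n>1\}$ for
$$Q_j=P+P[\rho^{-1}]+\cdots+P[\rho^{-j}].$$
But $\sum_{Q_j}|v|^2\le A:=(1-\rho^{-2})^{-1}\sum_P|v|^2$ for every $j$. The likelihood ratio of $(\beta,\psi,\sigma)$ to $(\beta,0,\sigma)$ has null second moment $\exp\{\sum(v'\psi)^2/\sigma^2\}$. By the Cauchy–Schwarz inequality, for the design $Q_j$,
$$P_{\beta,\psi,\sigma}(B_n>1)\le\{\alpha_j\exp(A|\psi|^2/\sigma^2)\}^{1/2}.$$
Choose $j$ so that this is at most $1/m$ for all $|\psi|\le m$. Let $P_{m+1}$ be $Q_j$ followed by a copy of $P_1$. This design is good and extends $P_m$.

The $P_m$ define an infinite design. It is bounded, because every row is a row of $P_1$ with $v$ multiplied by a factor of at most one. It contains infinitely many copies of $P_1$, and so belongs to $\mathcal D_0$. For each fixed $\psi$, the probability of $\{B_n>1\}$ tends to zero along the sample sizes at which the chosen $Q_j$ end. □

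Both invariances are needed for Theorems 6 and 7. A fixed prior ignores the order of the rows but depends on their units. Using (8) with $\mathbf V_{n_0}$ for all $n$ ignores the units but depends on the order.

**6. Conclusions.** The question whether training samples can be chosen automatically has an answer in two parts.

- When the information in a training sample is bounded, an optimal choice exists, determines a unique prior, and has a proper limit. The frequencies with which the rows occur play no role. In the linear model the choice is a $D$-optimal design.
- When covariates are unbounded, no automatic procedure can guarantee an intrinsic prior. To have that guarantee one must restrict the design further, or supply a scale or an ordering of the observations. Otherwise, the worst-case cost in the linear model is $q\log\omega(n)$ on the log scale, and consistency can be secured exactly up to the threshold of vanishing leverage.

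Theorem 1 identifies the optimal prior uniquely, but we do not claim that it is the only procedure attaining the limits of Section 5. The lower bound of Theorem 6 holds for all regression models, whereas the matching upper bound has been proved only for the linear model. Nonnested models and models of growing dimension have not been treated.

## APPENDIX

LEMMA 2. *Let $F_n\ge0$ be convex functions on $\mathbb R^k$ converging locally uniformly to $F$, with $\int e^{-F}<\infty$. Then there is a $\rho>0$ such that $F_n(\theta)\ge|\theta|/\rho-1$ for all $\theta$ and all large $n$.*

PROOF. The set $\{F\le F(0)+2\}$ is convex, has an interior point and has finite volume, so it is bounded. Choose a sphere $|\theta|=\rho$ enclosing it. For large $n$, $F_n\ge F_n(0)+1$ on this sphere. Convexity gives $F_n(\theta)\ge|\theta|/\rho$ outside the sphere, and $F_n\ge0$ gives the bound inside. □

PROOF OF THEOREM 3. We indicate the null point by a superscript $\nu$. Since the design is bounded, the functions $D_p^\nu(\theta)$ obtained from (5) are locally bounded and equicontinuous in $(\nu,\theta)$, uniformly in $p$ and $n$. In particular, $Z_\infty^\nu>0$.

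Let $\nu_n\to\nu$. For fixed $p$, Lemma 2 and dominated convergence give $Z^{\nu_n}(p)\to Z^\nu(p)$. Hence $\limsup Z_n^{\nu_n}\le Z_\infty^\nu$.

Let $p_n$ be optimal at stage $n$ for the null point $\nu_n$. Any subsequence has a further subsequence along which $D_{p_n}^{\nu_n}$ converges locally uniformly to a convex function $F$. By equicontinuity, $D_{p_n}^\nu$ has the same limit. Fatou's lemma gives $\int e^{-F}\le Z_\infty^\nu$, so Lemma 2 applies to both sequences. It follows that
$$Z_\infty^\nu\le Z^\nu(p_n)\to\int e^{-F}\le Z_\infty^\nu.$$
By (4), $e^{-F}/\int e^{-F}$ is the limiting prior at $\nu$. Integrating out the nuisance coordinates, with the domination supplied by Lemma 2, gives
$$\pi_n(\psi_n\mid\nu_n)\to\pi_\infty(\psi\mid\nu)>0\quad\text{whenever }\psi_n\to\psi.$$
The limit does not depend on the subsequence. Convergence along all convergent sequences $(\nu_n,\psi_n)$ implies locally uniform convergence and continuity of the limit.

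It remains to prove uniform boundedness. In Example 3, $D_p^\nu$ depends only on $\theta-\theta_0$, so $\pi_n(\psi\mid\nu)$ does not depend on $\nu$. Each of these densities is bounded, and Lemma 2 gives a common bound along a further subsequence of any subsequence. They are therefore uniformly bounded.

In Example 2, the Hessian of $D=D_p^\nu$ is at most $\kappa\mathbf I$, where $\kappa=k\sup_i|x_i|^2/4$. The arithmetic–geometric mean inequality gives
$$e^{-D(\nu',\psi+s)}+e^{-D(\nu',\psi-s)}\ge2e^{-D(\nu',\psi)}e^{-\kappa|s|^2/2}.$$
Integrating over $\nu'$ and $s$, and dividing by $Z^\nu(p)$, yields $\pi_n(\psi\mid\nu)\le(\kappa/2\pi)^{q/2}$. The last assertion of the theorem now follows from Lemma 1. □

## REFERENCES

BAYARRI, M. J., BERGER, J. O., FORTE, A. and GARCÍA-DONATO, G. (2012). Criteria for Bayesian model choice with application to variable selection. *Ann. Statist.* **40** 1550–1577.

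BAYARRI, M. J., BERGER, J. O., JANG, W., RAY, S., PERICCHI, L. R. and VISSER, I. (2019). Prior-based Bayesian information criterion. *Statist. Theory Related Fields* **3** 2–13.

BAYARRI, M. J. and GARCÍA-DONATO, G. (2008). Generalization of Jeffreys divergence-based priors for Bayesian hypothesis testing. *J. Roy. Statist. Soc. Ser. B* **70** 981–1003.

BERGER, J. O., BAYARRI, M. J. and PERICCHI, L. R. (2014). The effective sample size. *Econometric Rev.* **33** 197–217.

BERGER, J. O. and PERICCHI, L. R. (1996). The intrinsic Bayes factor for model selection and prediction. *J. Amer. Statist. Assoc.* **91** 109–122.

BERGER, J. O. and PERICCHI, L. R. (2004). Training samples in objective Bayesian model selection. *Ann. Statist.* **32** 841–869.

BETANCOURT, F., CLARE, R. and PERICCHI, L. (2026). Bounds on intrinsic Bayes factors and least favorable intrinsic priors for general statistical hypothesis testing. arXiv:2607.10035.

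BLUM, L. and BLUM, M. (1975). Toward a mathematical theory of inductive inference. *Inform. and Control* **28** 125–155.

CSISZÁR, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3** 146–158.

FINDLEY, D. F. (1991). Counterexamples to parsimony and BIC. *Ann. Inst. Statist. Math.* **43** 505–514.

HUBER, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1** 799–821.

KIEFER, J. and WOLFOWITZ, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* **12** 363–366.

NIKOLOV, A., SINGH, M. and TANTIPONGPIPAT, U. (2019). Proportional volume sampling and approximation algorithms for $A$-optimal design. In *Proc. 30th ACM–SIAM Symposium on Discrete Algorithms* 1369–1386.

O'HAGAN, A. (1995). Fractional Bayes factors for model comparison. *J. Roy. Statist. Soc. Ser. B* **57** 99–138.

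PÉREZ, J. M. and BERGER, J. O. (2002). Expected-posterior prior distributions for model selection. *Biometrika* **89** 491–511.

PORWAL, A. and RODRIGUEZ, A. (2024). Dirichlet process mixtures of block $g$ priors for model selection and prediction in linear models. arXiv:2411.00471.

RODRIGUEZ, A. and PERICCHI, L. R. (2001). Intrinsic Bayes factors for dynamic linear models. In *Bayesian Methods with Applications to Science, Policy and Official Statistics*. Eurostat, Luxembourg.

SILVEY, S. D., TITTERINGTON, D. M. and TORSNEY, B. (1978). An algorithm for optimal designs on a finite design space. *Comm. Statist. Theory Methods* **7** 1379–1389.

SPIEGELHALTER, D. J. and SMITH, A. F. M. (1982). Bayes factors for linear and log-linear models with vague prior information. *J. Roy. Statist. Soc. Ser. B* **44** 377–387.

TOPSØE, F. (1979). Information theoretical optimization techniques. *Kybernetika* **15** 8–27.

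ZELLNER, A. and SIOW, A. (1980). Posterior odds ratios for selected regression hypotheses. In *Bayesian Statistics* (J. M. Bernardo et al., eds.) 585–603. Valencia Univ. Press.
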